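# Strong high-frequency stimulation acts as a lesion in generic networks of interacting populations of quadratic integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charge-balanced high-frequency stimulation is studied in a network of any number of populations of quadratic integrate-and-fire neurons, coupled by instantaneous pulses of any sign and strength. A recursive rule on the weighted connection graph divides the populations into fast, silenced and unreached ones. We consider the exact mean-field equations for Lorentzian heterogeneity, under a condition that holds for almost all weights and relative stimulus amplitudes. We prove that stimulation of sufficiently large amplitude, at a frequency sufficiently high for that amplitude, acts as a lesion. From every initial state, the fast populations become nearly asynchronous, the silenced ones nearly stop firing, and the unreached ones evolve almost as if the other two groups had been removed. If the remaining network has a globally attracting, linearly stable equilibrium, all solutions converge to one periodic response with nearly constant firing rates. If it has a stable rhythm, that rhythm survives. In an excitatory-inhibitory pair either population is therefore an effective target, although stimulating both can fail. For finite networks with bounded excitabilities we prove an exact lesion property, with thresholds independent of the number of neurons. The amplitude thresholds are not estimated.

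## I. INTRODUCTION

Excessive synchronization of neurons accompanies several neurological disorders, most prominently Parkinson's disease [1]. High-frequency (HF) deep brain stimulation relieves the symptoms, and its effect resembles that of a surgical lesion of the same area [2,3]. One explanation is that HF currents stabilize the resting state of single neurons [4]. Another is that they replace pathological activity by regular firing [5], which produces an "informational lesion" [6]. The theory of vibrational control has also been applied. It gives stabilization criteria for Kuramoto and linear networks whose connections are vibrated [7,8].

The Ott–Antonsen reduction [9] and its counterpart for quadratic integrate-and-fire (QIF) neurons [10] allow such questions to be posed for exact mean-field equations of spiking networks. Pyragas, Fedaravičius and Pyragienė [11] did this for an excitatory-inhibitory pair. They showed by averaging that HF stimulation raises the mean excitability of its target. From numerical bifurcation diagrams they concluded that stimulating the inhibitory population suppresses the oscillations and that stimulating the excitatory one does not. Feedback control of the excitatory population was developed later [12]. For a single population, global stability can be decided by planar methods [13]. We know of no earlier theorem that describes the effect of HF stimulation on several strongly coupled populations for all initial states.

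In this paper we prove such a theorem for an arbitrary connection graph. For generic weights and relative amplitudes, large amplitude, and then large frequency, stimulation is asymptotically equivalent to deleting an explicitly computable set of populations. The network that remains determines whether the oscillations stop. The difficulty is that strong drive makes the damping of synchrony weaker. A population firing at a rate of order $\Omega$ loses coherence at a rate of order $1/\Omega$, while its coupling stays of order one. The coupling must therefore be shown to have no net effect at both first and second order, starting from states arbitrarily close to complete synchrony.

Section II introduces the model, and Sec. III gives estimates that hold at any amplitude. The main theorems are stated, proved and applied in Sec. IV. Section V treats finite networks, and Sec. VI discusses the scope of the results.

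## II. THE MODEL

### A. Microscopic description

There are $n$ populations, and population $k$ has $N_k$ neurons. With time measured in units of the membrane time constant, the potentials obey

$$\dot V_{k\nu}=V_{k\nu}^2+\eta_{k\nu}+\sum_{l}J_{kl}\,r_l(t)+I_k(t). \tag{1}$$

A neuron spikes on reaching $+\infty$ and restarts from $-\infty$. Pulses arriving at that instant do not affect it. The rate $r_l$ is the sum of the Dirac pulses emitted by population $l$, divided by $N_l$. The weight $J_{kl}$ from $l$ to $k$ is any real number, and self-connections are allowed.

The stimulation current is

$$I_k=\dot Q_k,\qquad Q_k(t)=\alpha_kA\,q(\omega t). \tag{2}$$

Here $q$ is a Lipschitz $2\pi$-periodic function with mean zero and mean square one. The relative amplitudes $\alpha_k\ge0$ are fixed, and the populations with $\alpha_k>0$ form the *target*. Equation (2) covers every bounded periodic charge-balanced waveform. The current $a\cos\omega t$ of Ref. [11] corresponds to $\alpha_kA=a/(\sqrt2\,\omega)$.

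### B. Macroscopic description: Mean-field and averaged equations

Let the excitabilities in population $k$ be Lorentzian, with center $\bar\eta_k$ and half-width $\Delta_k>0$. Denote the mean potential by $v_k$, and put

$$y_k=\pi r_k,\qquad z_k=v_k+iy_k,\qquad j_{kl}=J_{kl}/\pi .$$

The mean-field equations of Ref. [10] are then

$$\dot z_k=z_k^2+\bar\eta_k+i\Delta_k+\sum_lj_{kl}y_l+I_k(t). \tag{3}$$

Their phase space is $\mathbb H^n$, where $\mathbb H$ is the open upper half-plane. Subtracting $Q_k$ from $z_k$ and averaging over a period, as in Ref. [11], gives

$$\dot z_k=z_k^2+\bar\eta_k+\alpha_k^2A^2+i\Delta_k+\sum_lj_{kl}y_l. \tag{4}$$

Equilibria of (4) are asynchronous states. We call an autonomous network *globally stable* if it has a linearly stable equilibrium that attracts every solution. The empty network counts as globally stable.

## III. NETWORK DYNAMICS AT A FIXED AMPLITUDE

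### A. One population with a pulsatile input

A synchronized population emits tall pulses of bounded area. To measure such signals, let $[u]$ be the infimum of the numbers $M$ for which

$$u=\dot\phi+e,\qquad|\phi|\le\pi,\qquad|e|\le M$$

on the time interval considered. This is a variant of the burst-and-rate description of traffic in Ref. [14].

An input $\dot\Psi+h$ is regularized by the shift $w=z-\Psi$, which gives

$$\dot w=(w+\Psi)^2+h+i\Delta,\qquad y=\operatorname{Im}w. \tag{5}$$

Here $\Psi(t)$ and $h(t)$ are real. For any reference value $\Omega>0$, define

$$\begin{gathered}\gamma=\frac\Delta\Omega,\qquad\zeta=-\frac\gamma2+i\Omega,\qquad Z=\frac{w-\zeta}{w-\bar\zeta},\qquad P=1-|Z|^2,\\ \psi(Z)=-\arg(1-Z),\qquad f=h-\Omega^2+(\Psi-\gamma/2)^2.\end{gathered} \tag{6}$$

The variable $Z$ lies in the unit disc and is a Kuramoto order parameter [10]. Note that $|\psi(Z)|\le\frac\pi2|Z|$.

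The right-hand side of (5) equals

$$(w-\zeta)(w-\bar\zeta)-\gamma(w-\zeta)+2\Psi(w+\gamma/2)+f.$$

Using $w+\gamma/2=i\Omega(1+Z)/(1-Z)$ and $dZ/dw=(1-Z)^2/(2i\Omega)$, we obtain three exact identities:

$$\dot Z=2i\Omega Z-\gamma Z(1-Z)+\Psi(1-Z^2)+\frac{f}{2i\Omega}(1-Z)^2, \tag{7}$$

$$y-\Omega-\frac{d}{dt}\psi(Z)=(\gamma-\Psi)\operatorname{Im}Z+\frac f{2\Omega}(1-\operatorname{Re}Z), \tag{8}$$

$$\dot P=\gamma|Z|^2\big(|1-Z|^2+P\big)-P\Big(2\Psi\operatorname{Re}Z-\frac f\Omega\operatorname{Im}Z\Big). \tag{9}$$

**Lemma 1.** *Let $w(t)\in\mathbb H$ solve (5).*

*(a) If $|\Psi|\le B$ and $h\le M$ with $M\ge1$, then $[y]\le C\sqrt M$, where $C$ depends only on $B$ and $\Delta$.*

*(b) Let $T\ge2/\Omega$. Suppose that $|\dot Z-2i\Omega|\le B\Omega|1-Z|$ on $[t-T,t]$, and that for every $s$ in this interval*

$$\int_s^t\Big(4\gamma+2\Psi\operatorname{Re}Z-\frac f\Omega\operatorname{Im}Z\Big)dt'\le B.$$

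*Then $P(t)\ge e^{-B}B^{-2}\gamma T$.*

*Proof.* (a) Take $\Omega=\sqrt M$, so that $f\le C$. By (8), a primitive $Y$ of $y$ satisfies $Y(t)-Y(s)\le\pi+\Lambda(t-s)$ for $s\le t$, with $\Lambda=C\sqrt M$. Put

$$E(t)=\inf_{s\le t}\{Y(s)+\Lambda(t-s)\}.$$

Since $Y$ is nondecreasing, $E$ is nondecreasing and $\Lambda$-Lipschitz. Also $0\le Y-E\le\pi$. Take $\phi=Y-E$ and $e=\dot E$.

(b) Integrating the first hypothesis gives $2\Omega T\le2+B\Omega\int|1-Z|$. Hence $\int|1-Z|\ge T/B$ and $\int|1-Z|^2\ge T/B^2$. The first term of (9) is at least $\gamma|1-Z|^2-4\gamma P$. Integrating the resulting linear inequality for $P$ gives the claim. ∎

### B. The global attractor and averaging

**Lemma 2.** *Consider*

$$\dot z_k=(z_k+Q_k(t))^2+h_k(t)+i\Delta_k+\sum_lj_{kl}y_l,$$

*where $Q_k$ and $h_k$ are any real measurable functions bounded by $B$. Every solution in $\mathbb H^n$ exists for all later times. After two time units it stays in a compact subset of $\mathbb H^n$ that depends only on $B$, $j$ and $\Delta$.*

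*Proof.* On a compact interval of existence let $M=1+\max_l[y_l]$. Write $y_l=\dot\phi_l+e_l$ with $|\phi_l|\le\pi$ and $|e_l|\le M$. Then $w_k=z_k-\sum_lj_{kl}\phi_l$ solves (5) with $|\Psi|\le C$ and $|h|\le CM$. Lemma 1(a) gives $M\le1+C\sqrt M$, so $M\le C$ for every interval and solution.

Now take $\Omega=1$. All coefficients in (7) and (9) are bounded. Thus $\dot P\ge-CP$, which excludes escape from $\mathbb H^n$ in finite time. Lemma 1(b) with $T=2$ gives a uniform positive lower bound on $P$. Since $z_k-w_k$ is real and bounded, the claim follows. ∎

We call a solution defined for all $t\in\mathbb R$ a *complete orbit*. By Lemma 2, the complete orbits of (4) fill a compact global attractor $\mathcal G_A$. As for any dissipative flow, this attractor is a single point exactly when there is a globally asymptotically stable equilibrium.

At least one equilibrium always exists. Indeed, equilibria correspond to fixed points of

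$$y_k\mapsto\operatorname{Re}\Big(\bar\eta_k+\alpha_k^2A^2+\sum_lj_{kl}y_l+i\Delta_k\Big)^{1/2},$$

and this map sends a large cube $[0,R]^n$ into itself.

**Lemma 3.** *Fix $A$ and $\varepsilon>0$. There are $\omega_0$ and $T$ such that, for $\omega\ge\omega_0$, every solution of (3) started at time zero satisfies $\operatorname{dist}(z(t)-Q(t),\mathcal G_A)\le\varepsilon$ for all $t\ge T$.*

*Proof.* Otherwise there are counterexamples with $\omega_p\to\infty$ at times $t_p\to\infty$. Lemma 2 applies to $z-Q$ uniformly in $\omega$. The translates of these functions by $t_p$ therefore stay in one compact set and have a common Lipschitz constant. A subsequence converges locally uniformly on $\mathbb R$. The translates of $Q_k$ and $Q_k^2$ converge weakly to $0$ and $\alpha_k^2A^2$. So the limit is a complete orbit of (4), which is a contradiction. ∎

## IV. SUPPRESSING SYNCHRONOUS SPIKING

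### A. The lesioned network

We sort the populations into layers. Layer $0$ is the target. We denote it by $F_0$ and set $\rho_k=\alpha_k$ on it. For $d\ge1$, layer $d$ consists of the populations $k$ that are not yet assigned and have $j_{kl}\ne0$ for some $l\in F_{d-1}$. For these populations put

$$b_k=\sum_{l\in F_{d-1}}j_{kl}\rho_l,\qquad\rho_k=\sqrt{|b_k|}. \tag{10}$$

We assign $k$ to $F_d$ if $b_k>0$ and to $S_d$ if $b_k<0$.

The members of $F=\bigcup F_d$ are called *fast*, and those of $S=\bigcup S_d$ are called *silenced*. The remaining populations form the *unreached* set $U$. For a population in layer $d(k)$ we write

$$A_k=A^{2^{-d(k)}}.$$

The *lesioned network* is the unstimulated network on $U$ obtained by deleting $F\cup S$. We use two conditions.

**(G1)** None of the numbers $b_k$ vanishes.

**(G2)** For each $d$, the numbers $\rho_k$, $k\in F_d$, are linearly independent over the rationals.

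For a given graph and target, both conditions hold for almost all weights and relative amplitudes. This is because the $b_k$ of one layer are nonzero linear forms in disjoint sets of weights that have not been used in earlier layers.

**Theorem 1.** *Assume (G1) and (G2), and let $\varepsilon>0$. For every sufficiently large $A$ there are $\omega_0$ and $T$ with the following property. If $\omega\ge\omega_0$, every solution of (3) started at time zero satisfies, for all $t\ge T$:*

*(a) $|z_k-Q_k-i\rho_kA_k|\le\varepsilon A_k$ for $k\in F$;*

*(b) $y_k\le\varepsilon$ for $k\in S$;*

*(c) $z_U=(z_k)_{k\in U}$ obeys the equations of the lesioned network up to an additive current of size at most $\varepsilon$, and lies within $\varepsilon$ of their global attractor.*

Part (a) says that a fast population fires at the rate $\rho_kA_k/\pi$ with arbitrarily small relative fluctuations.

**Theorem 2.** *Assume (G1) and (G2).*

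*(a) Suppose that the lesioned network is globally stable. Then (4) is globally stable for every sufficiently large $A$. For such $A$ and $\omega\ge\omega_0(A)$, Eqs. (3) have a $2\pi/\omega$-periodic solution that attracts every solution exponentially. As $\omega\to\infty$, its firing rates converge uniformly to the equilibrium rates of (4).*

*(b) Suppose that the lesioned network has an asymptotically stable compact invariant set $\Gamma$, such as a limit cycle. Given $\varepsilon>0$, for all sufficiently large $A$ and all $\omega\ge A^2$, Eqs. (3) have solutions for which $z_U$ stays within $\varepsilon$ of $\Gamma$ forever.*

From now on $A$ is large. Positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on the network parameters, $\alpha$ and $q$. The symbol $o(X)$ denotes a quantity bounded by $\delta(A)X$, where $\delta(A)\to0$ independently of the solution and of time.

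### B. Mean firing rates and the silenced populations

This subsection uses only (G1).

**Lemma 4.** *Take any solution of (4), or of (3) with $\omega\ge A^2$, on a forward half-line or on $\mathbb R$. Then $[y_k-\rho_kA_k]\le C$ for $k\in F$, and $[y_k]\le C$ for $k\notin F$.*

*Proof.* Let $M$ be one plus the largest of these quantities. It is finite by Lemma 2. Decompose each of the signals as $\dot\phi_l+e_l$ with $|\phi_l|\le\pi$ and $|e_l|\le M$.

Consider (4) first. A population in layer $d$ receives no input from $F_{d'}$ with $d'<d-1$, and $U$ receives none from $F$. Hence $w_k=z_k-\sum_lj_{kl}\phi_l$ solves (5) with $|\Psi|\le C$ and

$$h=\begin{cases}\rho_k^2A_k^2+O(A_k+M),&k\in F,\\-\rho_k^2A_k^2+O(A_k+M),&k\in S,\\O(M),&k\in U.\end{cases} \tag{11}$$

For $k\notin F$ we have $h\le CM$, and Lemma 1(a) gives $[y_k]\le C\sqrt M$. For $k\in F$ take $\Omega=\rho_kA_k$. Then $f=O(A_k+M)$, and (8) gives $[y_k-\Omega]\le C+CM/A_k$. Thus $M\le C\sqrt M+o(M)$, so $M\le C$.

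For (3), only the target needs a new argument. We subtract $Q_k$ from $w_k$ as well and take $\Omega=\alpha_kA$. Now $\Psi=Q_k+O(1)$ and $f=Q_k^2-\Omega^2+O(A+M)$. The right-hand side of (8) becomes

$$-Q_k\operatorname{Im}Z+\frac{Q_k^2-\Omega^2}{2\Omega}(1-\operatorname{Re}Z)+O(1+M/A).$$

Both oscillating coefficients have primitives of size $O(A/\omega)=O(1/A)$. By (7), $|\dot Z|\le C(A+M/A)$. Integration by parts turns the expression into the derivative of an $O(1/A)$ function plus $O(1+M/A)$. Since $|\psi|\le\pi/2$, we again get $[y_k-\Omega]\le C+CM/A$. ∎

Fix any equilibrium $z^*$ of (4). Put $\Omega_k=y_k^*$ and $\gamma_k=\Delta_k/\Omega_k$, so that $z_k^*=-\gamma_k/2+i\Omega_k$. On an unbounded interval a constant $u$ has $[u]=|u|$. Lemma 4 and the equilibrium equations therefore give

$$\begin{aligned}&\Omega_k=\rho_kA_k+O(1)&&(k\in F),\\&\gamma_k=2\rho_kA_k+O(1)&&(k\in S),\\&\Omega_k=O(1)&&(k\notin F).\end{aligned} \tag{12}$$

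**Lemma 5.** *Let $k\in S$. Suppose that along a solution*

$$\sum_lj_{kl}(y_l-y_l^*)=\dot\Psi+e,\qquad|\Psi|,|e|\le\kappa\le C.$$

*If the solution starts with $z_k=z_k^*$, or is a complete orbit, then $|y_k-y_k^*|\le C\kappa/A_k^2$ at all times.*

*Proof.* We drop the index $k$ and may assume $\kappa>0$. The population obeys

$$\dot z=z^2-z^{*2}+\dot\Psi+e.$$

Let $\tilde z=\tilde v+i\tilde y$ solve this scalar equation with $\tilde z(t_0)=z^*$, and put $\xi=\tilde z-z^*-\Psi$. Then

$$\dot\xi=2z^*(\xi+\Psi)+(\xi+\Psi)^2+e.$$

Since $|z^*|\le\gamma$, on the circle $|\xi|=4\kappa$ we have

$$\frac{d|\xi|}{dt}\le-2\gamma\kappa+25\kappa^2+\kappa<0.$$

So $|\tilde z-z^*|\le5\kappa$ for $t\ge t_0$, and in particular $2\tilde v\le-\gamma/2$. The identity

$$\frac d{dt}(\tilde y-y^*)=2\tilde v(\tilde y-y^*)+2y^*(\tilde v-v^*)$$

now gives $|\tilde y-y^*|\le20\kappa\Delta/\gamma^2$. This proves the first case.

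For a complete orbit, the function $K=|z-\tilde z|^2/(y\tilde y)$ satisfies

$$\dot K=-\Delta\Big(\frac1y+\frac1{\tilde y}\Big)K.$$

The value $K(t_0)$ and the functions $y,\tilde y$ are bounded independently of $t_0$. Hence $\tilde z(t)\to z(t)$ as $t_0\to-\infty$. ∎

By Lemma 4 and (12), the hypothesis on the input always holds with some $\kappa\le C$. In both cases of Lemma 5 we thus have

$$y_k\le C/A_k\qquad(k\in S). \tag{13}$$

Consequently $z_U$ obeys the lesioned equations up to an $o(1)$ current. On complete orbits, Lemma 2 then confines $z_U$ to a compact set independent of $A$.

### C. Desynchronization of the fast populations

The next lemma is the main estimate. Its proof uses a normal form correction [15] and the classical observation that time-reversal symmetry prevents a drift of nonresonant amplitudes [16]. Both must be made uniform over widely separated frequencies, and the first must hold up to complete synchrony.

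**Lemma 6.** *Assume (G1) and (G2). For a complete orbit of (4), put*

$$\sigma=\sup_t\max_{k\in U}|z_k-z_k^*|,$$

*with $\sigma=0$ if $U$ is empty. Then $z_k-z_k^*=o(\sigma A_k)$ for $k\in F$, and $y_k-y_k^*=o(\sigma)$ for $k\in S$.*

*Proof. Step 1: Removing the pulses.* Define $\Psi_k$ for all $k$, and $Z_l$ for $l\in F$, by

$$\Psi_k=\sum_{l\in F}j_{kl}\psi(Z_l),\qquad Z_l=\frac{z_l-\Psi_l-z_l^*}{z_l-\Psi_l-\bar z_l^*}. \tag{14}$$

We have $\psi(Z_l)=\arg(z_l-\Psi_l-\bar z_l^*)-\pi/2$. Its derivative with respect to $\Psi_l$ has modulus at most $1/\Omega_l$. So (14) is a fixed-point equation for a contraction on $\mathbb R^F$, and it has a unique solution that depends smoothly on $z$.

Write $\sum_lj_{kl}(y_l-y_l^*)=\dot\Psi_k+e_k$. For $k\in F$, Eqs. (7)–(9) hold with $\Omega=\Omega_k$ and $f_k=e_k+\Psi_k^2-\gamma_k\Psi_k$. By (8), for every $k$,

$$e_k=\sum_{l\notin F}j_{kl}(y_l-y_l^*)+\sum_{l\in F}j_{kl}\Big[(\gamma_l-\Psi_l)\operatorname{Im}Z_l+\frac{f_l}{2\Omega_l}(1-\operatorname{Re}Z_l)\Big]. \tag{15}$$

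Let

$$m=\sup_t\max_{l\in F}|Z_l|,\qquad\beta=\sup_t\max_{l\in S}|y_l-y_l^*|,\qquad\mu=m+\sigma.$$

All three are at most $C$. The coefficients of $f_l$ in (15) are $o(1)$. Therefore $\Psi_k$, $e_k$ and $f_k$ are $O(\mu+\beta)$. Lemma 5 gives $\beta=o(\mu+\beta)$, so

$$\beta=o(\mu). \tag{16}$$

If $\mu=0$ there is nothing more to prove, so assume $\mu>0$. For $k\in F$ we obtain

$$f_k=x_k+f_k^0(Z)+o(\mu), \tag{17}$$

$$\dot Z_k=2i\Omega_kZ_k+W_k(Z)+O\big(\mu|1-Z_k|/\Omega_k\big), \tag{18}$$

where

$$x_k=\sum_{l\in U}j_{kl}(y_l-y_l^*),\qquad f_k^0=\Psi_k^2-\sum_{l\in F}j_{kl}\Psi_l\operatorname{Im}Z_l,\qquad W_k=\Psi_k(1-Z_k^2).$$

Since $\dot y_l=2(v_ly_l-v_l^*y_l^*)$ and $z_U$ is bounded, $|x_k|+|\dot x_k|\le C\sigma$.

*Step 2: The orbit stays away from complete synchrony.* We show that $m\le R$ for some $R<1$ independent of $A$. The argument is an induction from the deepest layer to the target. Fix $k\in F$, and suppose that $|Z_l|\le R'<1$ is known for all fast populations in deeper layers.

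Let $\mathcal D$ denote differentiation along the rotation $\dot Z_l=2i\Omega_lZ_l$. For $l\in F$ put

$$G_{kl}=-\frac12\operatorname{Re}\sum_{p\ge1}\frac{Z_l^p}{p}\Big[\frac{Z_k}{p\Omega_l+\Omega_k}+\frac{\bar Z_k}{p\Omega_l-\Omega_k}\Big], \tag{19}$$

with two conventions. For $l=k$ and $p=1$, the second fraction is omitted. For $d(l)>d(k)$, the sum is restricted to $p\le\Omega_k/(2\Omega_l)$.

Applied to the $p$th term, $\mathcal D$ gives $2\operatorname{Re}Z_k\operatorname{Im}(Z_l^p/p)$. The omitted fraction is not needed for this, because $\operatorname{Im}|Z_k|^2=0$. Recall that $\psi(Z)=\operatorname{Im}\sum_pZ^p/p$.

Suppose first that $d(l)\le d(k)$. Then $\mathcal DG_{kl}=2\psi(Z_l)\operatorname{Re}Z_k$ exactly. For $l\ne k$, the ratio $\Omega_k/\Omega_l$ tends either to zero or, by (G2), to an irrational number. Hence all the denominators present, including those for $l=k$, satisfy

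$$\frac1{p\Omega_l\pm\Omega_k}=\frac1{p\Omega_l}+O\Big(\frac1{p^2\Omega_l}\Big).$$

The two power series in $Z_l$ that occur in (19) are thus $O(1/\Omega_l)$ on the whole disc. Their derivatives are

$$O\Big(\frac{1+|\log(1-Z_l)|}{\Omega_l}\Big).$$

By (18), $|\dot Z_l-2i\Omega_lZ_l|\le C|1-Z_l|$, and this factor cancels the logarithmic singularity. Since $\Omega_l\ge c\Omega_k$, we conclude that

$$|G_{kl}|+\big|\dot G_{kl}-2\psi(Z_l)\operatorname{Re}Z_k\big|\le C/\Omega_k. \tag{20}$$

No bound on $|Z_l|$ or $|Z_k|$ other than $1$ was used here.

Suppose next that $d(l)>d(k)$. All retained denominators have modulus at least $\Omega_k/2$. On $|Z_l|\le R'$, the function $G_{kl}$ and its derivatives are therefore $O(1/\Omega_k)$. The cutoff is at least $c\sqrt{\Omega_k}$, so the omitted part of the series for $\psi$ is exponentially small in $\sqrt{\Omega_k}$. This gives

$$\mathcal DG_{kl}=2\psi(Z_l)\operatorname{Re}Z_k+o(m^2/\Omega_k), \tag{21}$$

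and (20) holds again.

Set $G_k=\sum_{l\in F}j_{kl}G_{kl}$. By (20),

$$\Big|\int_s^t2\Psi_k\operatorname{Re}Z_k\,dt'\Big|\le\frac{C(1+t-s)}{\Omega_k}.$$

Also $|f_k|\le C$, and (18) gives $|\dot Z_k-2i\Omega_k|\le3\Omega_k|1-Z_k|$. Lemma 1(b) applies with $T=\Omega_k$ and $B\le C$. It yields $1-|Z_k|^2\ge c$, which completes the induction.

*Step 3: The remaining coupling is odd.* On the polydisc $|Z_l|\le R$, the function $\Omega_kG_k$ and its derivatives up to third order are bounded independently of $A$. The function and its gradient vanish at the origin.

Put $L_k=-\ln(1-|Z_k|^2)$, so that $|Z_k|^2\le L_k\le C|Z_k|^2$. By (9),

$$\dot L_k\le-\gamma_k|Z_k|^2+2\Psi_k\operatorname{Re}Z_k-\frac{f_k}{\Omega_k}\operatorname{Im}Z_k.$$

Equation (21) holds for every $l\in F$. Combining it with (17) and (18), we get

$$\frac d{dt}(L_k-G_k)\le-\gamma_k|Z_k|^2-\frac{H_k(Z)+x_k\operatorname{Im}Z_k+o(\mu^2)}{\Omega_k}, \tag{22}$$

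where

$$H_k=f_k^0\operatorname{Im}Z_k+\Omega_k\,dG_k[W].$$

Here $dG_k[W]$ is the derivative of $G_k$ along the vector field $W=(W_l)_{l\in F}$. The function $H_k$ has uniformly bounded second derivatives, and it vanishes at the origin together with its gradient.

Under simultaneous conjugation of all the $Z_l$, the functions $\Psi_l$ and $\operatorname{Im}Z_l$ are odd, while $f_k^0$ and $G_k$ are even. Moreover $W(\bar Z)=-\overline{W(Z)}$. It follows that

$$H_k(\bar Z)=-H_k(Z). \tag{23}$$

*Step 4: Odd terms average to zero.* Put $\lambda=\min(\mu,R)$ and $X=Z/\lambda$. Then $|X_l|\le1$ and $\mu\le C\lambda$. By (18),

$$\dot X_l=2i\Omega_lX_l+O(1).$$

For multi-indices $\mathbf a\ne\mathbf b$, the monomial $g=X^{\mathbf a}\bar X^{\mathbf b}$ satisfies

$$\dot g=2i\vartheta g+O(1),\qquad\vartheta=\sum_{l\in F}(\mathbf a_l-\mathbf b_l)\Omega_l,$$

with a constant that also depends on the degree. Apply (12) and (G2) to the first layer on which $\mathbf a$ and $\mathbf b$ differ. This shows that $|\vartheta|\to\infty$ as $A\to\infty$. Hence, for each fixed monomial of this kind,

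$$\int_s^tg\,dt'=o(1+t-s).$$

The functions $\lambda^{-2}H_k(\lambda X)$ are uniformly bounded and have a common Lipschitz constant on the closed unit polydisc. Fix $\varepsilon>0$. By the Arzelà–Ascoli and Stone–Weierstrass theorems, each of them lies within $\varepsilon$ of a member of one finite list of polynomials in $X,\bar X$. The list does not depend on $A$ or on the orbit. By (23) we may replace these polynomials by their odd parts, which contain only monomials with $\mathbf a\ne\mathbf b$. Since $\varepsilon$ is arbitrary,

$$\int_s^tH_k\,dt'=o(\mu^2)(1+t-s). \tag{24}$$

The same bound holds for $\int_s^tx_k\operatorname{Im}Z_k\,dt'$. To see this, substitute $Z_k=(\dot Z_k+O(\mu))/(2i\Omega_k)$, integrate by parts, and use $|x_k|+|\dot x_k|\le C\mu$.

*Step 5: Conclusion.* Integrate (22), using (24), $|G_k|\le C\mu^2/\Omega_k$ and $1/\Omega_k=\gamma_k/\Delta_k$. For some positive $\delta=o(1)$ and all $s\le t$,

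$$L_k(t)-L_k(s)\le\delta\mu^2+\gamma_k\int_s^t(\delta\mu^2-cL_k)\,dt'.$$

The function $L_k$ cannot exceed $2\delta\mu^2/c$ on all of $(-\infty,t]$. If it did, the right-hand side would tend to $-\infty$ as $s\to-\infty$, while the left-hand side is bounded. Take the last $s\le t$ at which $L_k(s)\le2\delta\mu^2/c$. Then

$$L_k(t)\le(1+2/c)\,\delta\mu^2.$$

Thus $m=o(m+\sigma)$, and so $m=o(\sigma)$. The lemma follows from (16) and the identity

$$z_k-z_k^*=\Psi_k+\frac{2i\Omega_kZ_k}{1-Z_k}.\qquad∎$$

### D. Proofs of the theorems

*Proof of Theorem 1.* Consider complete orbits of (4). Since $\sigma\le C$, Lemma 6 and (12) give $z_k=i\rho_kA_k+o(A_k)$ on $F$. Equation (13) gives $y_k=o(1)$ on $S$.

The functions $z_U$ stay in a fixed compact set and solve the lesioned equations up to an $o(1)$ current. As $A\to\infty$, any sequence of them has a subsequence that converges locally uniformly to a complete orbit of the lesioned network. So $z_U$ lies within $o(1)$ of the lesioned attractor. For each fixed large $A$, Lemma 3 transfers these three statements to (3). ∎

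*Proof of Theorem 2(a).* We prove in turn global attraction, linear stability, and the statement for the forced equations.

*Global attraction.* Let $z^\circ$ be the equilibrium of the lesioned network and $\mathcal J^\circ$ its Jacobian. On a complete orbit of (4), both $z_U$ and $z_U^*$ lie within $o(1)$ of $z^\circ$. By Lemma 6, their difference $\xi$ satisfies

$$\dot\xi=\mathcal J^\circ\xi+o(\sigma).$$

It is bounded on $\mathbb R$, so variation of constants gives $\sigma=o(\sigma)$. Hence $\sigma=0$ for large $A$.

Lemma 6 now gives $z_k=z_k^*$ on $F$ and $y_k=y_k^*$ on $S$. The equation $\dot y_k=2v_ky_k+\Delta_k$ then gives $v_k=v_k^*$ on $S$. Thus $\mathcal G_A=\{z^*\}$, and $z^*$ is globally asymptotically stable.

*Linear stability.* It remains to exclude eigenvalues on the imaginary axis. Eliminating the perturbations of $v_k$ from the linearization shows that $s$ is an eigenvalue exactly when the system

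$$D_k(s)\,u_k=\sum_lj_{kl}u_l,\qquad D_k(s)=\frac{(s+\gamma_k)^2+4\Omega_k^2}{2\Omega_k}, \tag{25}$$

has a solution $u\ne0$. Suppose that this happens with $s=i\theta$, $\theta\ge0$ and $|u|=1$, along a sequence $A\to\infty$. We pass to subsequences as needed. We have

$$|D_l|\ge\frac{|\theta^2-4\Omega_l^2|}{2\Omega_l}\quad(l\in F),\qquad|D_l|\ge\gamma_l^2+\theta^2\quad(l\in S),$$

and $\operatorname{Im}D_l=\Delta_l\theta/\Omega_l^2$ for every $l$.

If $\theta$ stays bounded, then $|D_l|\to\infty$ outside $U$. A limit of the vectors $u$ is supported on $U$ and gives an eigenvalue of $\mathcal J^\circ$ on the imaginary axis. This is impossible.

If $\theta\to\infty$, then $|D_l|\ge c\theta^2$ on $S\cup U$. Some $D_k$ must stay bounded, so $k\in F$ and $\theta=2\Omega_k+O(1)$. For every other $l\in F$, the ratio $\Omega_l/\Omega_k$ stays away from $1$. Hence $|D_l|\ge c(\theta^2+\Omega_l^2)/\Omega_l$. It follows that, for all $l\ne k$,

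$$1/D_l=O(\theta^{-1}),\qquad\operatorname{Im}(1/D_l)=O(\theta^{-2}).$$

Eliminate the components $u_l$, $l\ne k$, from (25). This expresses $D_k$ as a rational function of the numbers $1/D_l$ that has real coefficients and is regular at zero. Therefore $\operatorname{Im}D_k=O(\theta^{-2})$. But $\operatorname{Im}D_k=\Delta_k\theta/\Omega_k^2\ge c/\theta$, a contradiction. So all eigenvalues of the Jacobian $\mathcal J$ of (4) at $z^*$ have negative real part.

*The forced equations.* Fix $A$. In this paragraph constants may depend on it. By Lemma 3, for large $\omega$ every solution of (3) eventually satisfies $|z-Q-z^*|\le\varepsilon$. The difference $\xi$ of two solutions then obeys

$$\dot\xi_k=(\mathcal J\xi)_k+2Q_k\xi_k+O(\varepsilon|\xi|).$$

Put $\xi_k=e^{2\chi_k}\xi_k'$, where $\dot\chi_k=Q_k$ and $\chi_k=O(1/\omega)$. This gives

$$\dot\xi'=\mathcal J\xi'+O\big((\varepsilon+1/\omega)|\xi'|\big).$$

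For small $\varepsilon$ and large $\omega$, any two solutions therefore approach each other exponentially. Applied to $z(t)$ and $z(t+2\pi/\omega)$, this shows that $z(t+2\pi p/\omega)$ converges as $p\to\infty$. The limit is the required periodic solution. Lemma 3 gives the statement about its rates. ∎

*Proof of Theorem 2(b).* Start with $z_U\in\Gamma$ and with $z_k=z_k^*$ for $k\in S$. By (13), $z_U$ obeys the lesioned equations up to an $o(1)$ current for all $t\ge0$.

We may assume that $\varepsilon$ is small. Choose $\delta$ and $T$ such that lesioned solutions starting within $\delta$ of $\Gamma$ stay within $\varepsilon/2$ of it, and are within $\delta/2$ at time $T$. For large $A$, continuous dependence gives the same statement for the perturbed equations, with $\varepsilon$ and $\delta$ in place of $\varepsilon/2$ and $\delta/2$. Iterating over intervals of length $T$ proves the claim. ∎

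### E. Choosing the stimulated population

Theorem 2 yields a criterion that requires no bifurcation analysis.

**Corollary 1.** *Assume (G1) and (G2). Suppose that the connections within $U$ form no directed cycle other than inhibitory self-connections. Then the conclusion of Theorem 2(a) holds for all $\bar\eta_k$ and all $\Delta_k>0$.*

*Proof.* A single population with constant input and self-coupling $j\le0$ is globally stable. We recall the argument, as in Ref. [13]. The equilibrium is unique, because the stationary rate increases with the input and $j\le0$. Its eigenvalues satisfy $(s+\gamma)^2=2j\Omega-4\Omega^2<0$, so it is linearly stable. The vector field multiplied by $y^{-2}$ has divergence $-2\Delta/y^3<0$, which excludes closed orbits. Lemma 2 and the Poincaré–Bendixson theorem give global attraction.

Now order $U$ so that all connections between distinct populations point forward. Induction along this order shows that the lesioned network has only one complete orbit, which is an equilibrium. Its Jacobian is block triangular with stable blocks. ∎

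We return to the network of Ref. [11]. In the notation used there, with the populations ordered as $(E,I)$, the weight matrix is

$$\pi j=\begin{pmatrix}0&-J_{IE}\\J_{EI}&-J_{II}\end{pmatrix},\qquad J_{EI},J_{IE}>0,\quad J_{II}\ge0. \tag{26}$$

**Corollary 2.** *For all weights (26), all $\bar\eta_{E,I}$ and all $\Delta_{E,I}>0$, the conclusion of Theorem 2(a) holds when $I$ alone is stimulated. It also holds when $E$ alone is stimulated.*

*Proof.* In the first case $F_0=\{I\}$ and $S_1=\{E\}$. In the second, $F_0=\{E\}$ and $F_1=\{I\}$. In both cases $U$ is empty, and (G1) and (G2) are automatic. ∎

The failure of excitatory stimulation reported in Ref. [11] is thus confined to a bounded range of $A$. The two targets lead to different states. Stimulating $I$ silences $E$, whereas stimulating $E$ makes both populations fire rapidly and asynchronously.

Two targets that work separately need not work together.

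**Proposition 1.** *In the network (26), let $\alpha_E=\alpha_I=1$ and*

$$|2J_{EI}+2J_{IE}-J_{II}|<2\sqrt{J_{EI}J_{IE}}.$$

*Then every equilibrium of (4) is unstable for all sufficiently large $A$. In particular, (G2) cannot be dropped from Theorem 2(a).*

*Proof.* By (12) and the equilibrium equations,

$$\Omega_k^2=A^2+A\sum_lj_{kl}+O(1).$$

Hence $D_k(2iA+s)\to2is+2\sum_lj_{kl}$, locally uniformly in $s$. The determinant of (25) converges to $\det(2is-\mathcal B)$, where

$$\mathcal B=\frac1\pi\begin{pmatrix}2J_{IE}&-J_{IE}\\J_{EI}&J_{II}-2J_{EI}\end{pmatrix}.$$

The hypothesis says that $\mathcal B$ has a pair of nonreal eigenvalues. One zero of the limiting determinant therefore has $\operatorname{Re}s>0$. By Hurwitz's theorem such a zero persists for large $A$. ∎

## V. MICROSCOPIC DYNAMICS

In a finite network the lesion is exact. Neither the Lorentzian distribution nor (G2) is needed.

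**Theorem 3.** *Assume (G1), and let $|\eta_{k\nu}|\le B$ in (1). There are $A_0$ and $C$, depending only on $B$, $J$, $\alpha$ and $q$, such that the following holds for $A\ge A_0$ and $\omega\ge A^2$, for all population sizes and all initial potentials.*

*(a) The number of spikes that a neuron of a population $k\in F$ emits in $[s,t]$ differs from $\rho_kA_k(t-s)/\pi$ by at most $C(1+t-s)$.*

*(b) Each neuron of a silenced population fires at most once.*

*(c) After the last of the finitely many spikes in (b), the unreached neurons obey exactly the microscopic equations of the lesioned network.*

*Proof.* A single neuron with input $\dot\Psi+h$ satisfies (5) with $\Delta=0$ and real $w=V-\Psi$. The incoming pulses are absorbed by the jumps of $\Psi$. The variable $Z$ moves continuously on the unit circle according to (7), and spikes occur when it crosses $Z=1$. There $\dot Z=2i\Omega$, and $\psi(Z)$ jumps by $+\pi$. Thus (8) holds in the sense of distributions, with $y$ equal to $\pi$ times the spike train. The proof of Lemma 1(a) is unchanged.

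Now repeat the proof of Lemma 4 on a compact interval that contains finitely many spikes, with $y_l=\pi r_l$. The number $M$ is finite, because each atom of $y_l$ has mass at most $\pi$. The estimates hold for each neuron separately. They pass to population averages because $[\,\cdot\,]$ is convex. Hence $M\le C$, independently of the sizes and of the interval. In particular, spikes cannot accumulate in finite time. The estimate for a single fast neuron is (a).

For a silenced neuron, (11) gives $(w+\Psi)^2+h<0$ whenever $|w|\le1$. After a spike, $w$ restarts from $-\infty$ and cannot cross this interval. This proves (b). Part (c) follows because $U$ receives no input from $F$. ∎

## VI. DISCUSSION

We have shown that, in generic pulse-coupled networks of QIF populations, sufficiently strong and fast stimulation acts as a lesion. The lesion is in general larger than the target. It spreads through net excitation and ends at the populations that receive net inhibition. Both pictures recalled in the Introduction occur within it: some populations stop firing, while others fire rapidly at an almost constant rate. A stable rhythm of the remaining network survives arbitrarily strong stimulation of this kind.

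The results are asymptotic. The proof of Lemma 6 uses compactness, and we have not estimated the amplitude threshold. Since the rates in layer $d$ grow only as $A^{2^{-d}}$, the threshold may be very large for deep cascades. The rates it requires may exceed the physiological range, even for the excitatory target in Corollary 2. Theorems 1 and 2 concern the reduced equations (3), with a frequency chosen after the amplitude. Theorem 3 has an explicit frequency condition, but it does not assert that the fast neurons of a finite network desynchronize. Delays and synaptic kinetics are not covered.

Proposition 1 shows that a resonance between strongly driven populations can defeat stimulation at arbitrarily large amplitudes. Describing the dynamics at such resonances, and finding realistic thresholds away from them, remain open problems.
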